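# A Sharp Elastic Net Bound for Permanents and the Limits of Pruning Small-Weight Pi-Sigma Networks on Parity

Claude

*Autonomous unpublished manuscript*

**Abstract:** On the $n$-bit parity problem, the correlation between the target and the product unit of a pi-sigma neural network with $n$ summing units is the permanent of the weight matrix. We prove a lower bound for the elastic net penalty that some unit must pay for a given permanent. It holds for all $n\ge3$ and all positive regularization parameters. It is always attained when $n\le4788$, and for larger $n$ it is attained exactly when $n$ is a sum of optimal block sizes. Every optimal block size is either $1$ or at least $\min\{n,4788\}$. Two consequences follow in the limit of small weights, for odd $C^2$ activation functions with positive slope at zero. First, under an elastic net budget on each unit and away from one critical parameter ratio, optimal pruning is all or nothing for $n\le4788$. This fails for every larger $n$. Second, every nonzero limit of the batch gradient method with smoothing elastic net regularization obeys an explicit lower bound on its size when the smoothing width is negligible. This bound is asymptotically sharp for $n\le4788$.

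**Keywords:** Lower bound, Elastic net regularization, Pi-sigma neural networks, Parity problem, Permanent

## 1. Introduction

The pi-sigma neural network (PSNN) of Shin and Ghosh [1] is a higher-order network that applies an activation function to a product of affine forms. The elastic net of Zou and Hastie [2] charges a weight vector $w_j$ the penalty

$$R(w_j)=\lambda_1\|w_j\|_1+\lambda_2\|w_j\|_2^2 .\tag{1}$$

Mohamed [3] combined the two in a batch gradient method with smoothing elastic net regularization (BGSENR). That paper gives conditions for convergence to a stationary point and reports pruning experiments, including one on 4-bit parity with four summing units. Its convergence theorem does not say how small a nonzero limit can be, or which degrees of sparsity the ratio $\lambda_2/\lambda_1$ can select. We study both questions on the parity problem. For small weights, they reduce to maximizing the permanent over matrices whose rows lie in an elastic net ball.

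Sharp bounds for the permanent are known under other row constraints. Brégman [4] settled the case of zero-one matrices. Carlen, Lieb and Loss [5] treated $\ell_q$ balls for $q\ge2$. After progress by Samorodnitsky [6], Bristiel and Caputo [7] proved for all $q\ge1$ that

$$|\operatorname{per}W|\le\max\{1,\;n!/n^{n/q}\}\prod_j\|w_j\|_q .\tag{2}$$

Thus on $\ell_q$ balls the identity or a constant matrix is optimal in every dimension. Gurvits and Samorodnitsky [8] studied dimension-free bounds by Orlicz norms. Samorodnitsky's conjectured bound $\operatorname{per}W\le\prod_j\|w_j\|_\Gamma$ was recently proved by Sra. Nguyen [9] gives an account of this result and connects it with the random-order entropy method of Radhakrishnan [10] and Anari and Rezaei [11].

Neither (2) nor the $\Gamma$-norm bound gives the best constant for the elastic net, even for $n=4$ (Example 2). We find this constant for all $n\le4788$, and for larger $n$ whenever optimal blocks fill the matrix. In contrast to (2), the dichotomy between the identity and the constant matrix holds up to dimension $4788$ and fails beyond it. The proof starts from the entropy bound of [11] and uses an inequality from [9]. The new steps are a first-order argument at the largest coordinate of an extremal row, which retains the dimension, and a second-order argument that forces integer block sizes.

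Section 2 describes the network and the algorithm. The results are stated in Section 3, illustrated in Section 4 and proved in Section 5. Section 6 concludes the paper.

## 2. BGSENR on the Parity Problem

Let $n\ge3$. The samples are all $x\in\{-1,1\}^n$, with targets $O(x)=x_1\cdots x_n$. There are $n$ summing units with weights $w_j=(w_{j0},w_{j1},\dots,w_{jn})$, where $w_{j0}$ is a threshold. Write $W=(w_{ji})_{j,i=1}^n$ and

$$P(x)=\prod_{j=1}^n\Big(w_{j0}+\sum_{i=1}^nw_{ji}x_i\Big),\qquad \check E(w)=\frac12\sum_x\big(O(x)-g(P(x))\big)^2 .$$

Summing against $O(x)$ keeps only the terms of $P$ that use each input once. Hence

$$2^{-n}\sum_xO(x)P(x)=\operatorname{per}W .\tag{3}$$

As in [3], let $f(t)=|t|$ for $|t|\ge\gamma$ and $f(t)=-\frac{t^4}{8\gamma^3}+\frac{3t^2}{4\gamma}+\frac{3\gamma}8$ for $|t|<\gamma$. For $\lambda_1,\lambda_2,\eta>0$, BGSENR is the iteration

$$w^{m+1}=w^m-\eta\nabla E(w^m),\qquad E(w)=\check E(w)+\sum_{j,i}\big(\lambda_1f(w_{ji})+\lambda_2w_{ji}^2\big).\tag{4}$$

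Every limit of (4) is a stationary point of $E$. At such a point, the equation $w_j\cdot\nabla_{w_j}E=0$ reads

$$\sum_{i=0}^n\big(\lambda_1w_{ji}f'(w_{ji})+2\lambda_2w_{ji}^2\big)=\sum_x\big(O-g(P)\big)g'(P)P .\tag{5}$$

The right side does not depend on $j$. We call this common value the *size* $N(w)$ of the stationary point. It is positive unless $w=0$.

## 3. Main Results

For real $k\ge1$ and $s>0$, put

$$G(k)=\Gamma(k+1)^{1/k},\quad X(k)=\frac{k}{G(k)},\quad Y(k)=\frac{k}{G(k)^2},\quad F_s=X+sY,\quad \rho(t)=|t|+st^2 .$$

For an integer $k$, let $B_k$ be the $k\times k$ matrix with all entries $1/G(k)$. It has permanent $1$, and each of its rows has $\rho$-sum $F_s(k)$. Define

$$c_n(s)=\min_{k\in\{1,\dots,n\}}F_s(k),$$

and call the minimizing integers the *optimal sizes*.

**Theorem 1.** *Let $n\ge3$ and $s>0$. Let $W$ be a real $n\times n$ matrix with $\sum_i\rho(w_{ji})\le c_n(s)$ for every row $j$. Then:*

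I. *$|\operatorname{per}W|\le1$.*

II. *If equality holds, then $(|w_{ji}|)$ is, up to row and column permutations, a direct sum of blocks $B_k$ of optimal sizes. Every such direct sum gives equality.*

By rescaling, $|\operatorname{per}W|\ge t^n$ with $t>0$ implies the lower bound

$$\max_jR(w_j)\ \ge\ \min_{1\le k\le n}\Big(\lambda_1t\,\frac{k}{(k!)^{1/k}}+\lambda_2t^2\,\frac{k}{(k!)^{2/k}}\Big).\tag{6}$$

**Theorem 2.** *Let $n\ge3$, $n_0=\min\{n,4788\}$ and $s_n=\dfrac{X(n_0)-1}{1-Y(n_0)}$.*

I. *For $s<s_n$ the only optimal size is $1$. For $s=s_n$ the optimal sizes are $1$ and $n_0$.*

II. *For $s>s_n$ every optimal size is at least $n_0$.*

III. *Each integer in $[n_0,n]$ is the only optimal size for all $s$ in some open interval.*

In particular, (6) is attained for all parameters when $n\le4788$. The results on networks use the following condition, which is satisfied by $\tanh$.

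**Assumption 1.** *The activation $g$ is odd and twice continuously differentiable, and $\kappa:=2^ng'(0)>0$.*

**Theorem 3.** *Let Assumption 1 hold. Fix $n\ge3$ and $s>0$, and let $t\to0$ with $\lambda_2t/\lambda_1=s$. Minimize $\check E$ subject to $R(w_j)\le\lambda_1t\,c_n(s)$ for all $j$.*

I. *The minimum is at least $2^{n-1}-\kappa t^n-O(t^{2n})$. It equals $2^{n-1}-\kappa t^n+O(t^{2n})$ if $n$ is a sum of optimal sizes.*

II. *Let $n\le4788$ and let $t$ be small. If $s<s_n$, every minimizer has exactly $n$ nonzero weights. If $s>s_n$, all $n^2$ entries of $W$ are nonzero at every minimizer.*

III. *Let $n>4788$. There is $\delta>0$ such that, for each $s\in(s_n,s_n+\delta)$ and all small $t$, the nonzero weights of every minimizer form $\lfloor n/4788\rfloor$ full blocks of order $4788$, with all remaining blocks of order $1$.*

Since $f(t)\ge|t|$, the lower bound in (I) also holds when the budget is imposed on the smoothed penalty.

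**Theorem 4.** *Let Assumption 1 hold. Fix $n\ge3$ and $s>0$, and let $t\to0$ with*

$$\lambda_1=\frac{\kappa t^{n-1}}{c_n(s)},\qquad 2\lambda_2=\frac{s\kappa t^{n-2}}{c_n(s)},\qquad \frac\gamma t\to0 .$$

I. *Every nonzero stationary point of $E$, and hence every nonzero limit of (4) for any learning rate and initial value, satisfies $N(w)\ge(1-o(1))\kappa t^n$.*

II. *If some optimal size divides $n$, as always happens for $n\le4788$, there is a stationary point with $N(w)=(1+o(1))\kappa t^n$.*

Every pair $\lambda_1,\lambda_2>0$ has the displayed form: $t$ is the positive root of $\kappa t^n=\min_k(\lambda_1tX(k)+2\lambda_2t^2Y(k))$, and $s=2\lambda_2t/\lambda_1$.

## 4. Numerical Examples

The numbers in this section come from evaluating the formulas above.

### 4.1. Example 1

For the 4-bit problem used in [3], the values $F_s(1),\dots,F_s(4)$ are approximately

$$1+s,\qquad 1.414+s,\qquad 1.651+0.909s,\qquad 1.807+0.816s .$$

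In the regime of Theorem 3, the number of nonzero weights jumps from $4$ to $16$ at $s_4\approx4.399$. Table 1 lists further thresholds.

**Table 1.** The critical ratio.

| $n$ | 3 | 4 | 5 | 10 | 100 | 1000 | $\ge4788$ |
|---|---|---|---|---|---|---|---|
| $s_n$ | 7.119 | 4.399 | 3.491 | 2.358 | 1.754 | 1.719 | 1.718 |

### 4.2. Example 2

Take $n=4$ and $s=4$, so that $c_n(s)=5$. Theorem 1 gives $|\operatorname{per}W|\le1$ when all rows have $\rho$-sum at most $5$. The earlier bounds exceed $1$ on this set.

The best exponent in (2) is $q=4\log4/\log24$. The admissible row $(a,a,0,0)$ with $2a+8a^2=5$ has $q$-norm about $1.0048$.

The norm $\|w\|_\Gamma$ is defined by $\sum_i\varphi^{-1}(|w_i|/\|w\|_\Gamma)=1$, where $\varphi(x)=1/G(1/x)$. Here $\varphi'(0)=e$ and $\varphi'(1)\approx0.4228$. There are admissible rows $(1-\varepsilon,\,9\varepsilon+O(\varepsilon^2),0,0)$. Their $\Gamma$-norm is $1+(9\varphi'(1)/e-1)\varepsilon+o(\varepsilon)$, which exceeds $1$ for small $\varepsilon>0$.

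### 4.3. Example 3

Take $n=9576$ and $s$ slightly above $s_n$. The extremal matrix is $B_{4788}\oplus B_{4788}$, so exactly half of its entries are pruned. Every admissible diagonal or constant matrix has a strictly smaller permanent.

## 5. Proofs

For a probability vector $p\in\mathbb R^n$, order the indices uniformly at random. Let $Z_i$ be the total mass of $i$ and the indices after it. For $w\ge0$ put

$$T(p)=\sum_ip_i\,\mathbb E\log Z_i,\qquad \Phi(p,w)=T(p)+\sum_ip_i\log\frac{w_i}{p_i},$$

omitting terms with $p_i=0$. With $p(I)=\sum_{i\in I}p_i$, we have

$$T(p)=\sum_{I\ne\emptyset}\alpha_{|I|}\,p(I)\log p(I),\qquad \alpha_r=\int_0^1v^{r-1}(1-v)^{n-r}dv .\tag{7}$$

**Lemma 1.**

I. *If $W\ge0$ has rows $w_j$ and positive permanent, there are probability vectors $p^{(j)}$ with $\log\operatorname{per}W\le\sum_j\Phi(p^{(j)},w_j)$.*

II. *$T(p)\le\sum_ip_i\log\big(p_iG(1/p_i)\big)$.*

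**Proof.** Part (I) is inequality (6) of [11]; see also [9, Proposition 1.1]. Part (II) is a case of [9, Proposition 6.1], where it is deduced from an inequality of Sra. We include a direct proof.

Fix $\xi>0$, and put $y_i=1-e^{-\xi p_i}$ and $J_i=\int_0^1\prod_{l\ne i}(1-vy_l)\,dv$. Then $\mathbb Ee^{-\xi Z_i}=e^{-\xi p_i}J_i$ and $\sum_iy_iJ_i=1-e^{-\xi}$.

For $i\ne l$ we have $J_i/J_l=(1-\bar vy_l)/(1-\bar vy_i)$. Here $\bar v\le1/2$, because it is the mean of a nonincreasing density on $[0,1]$. With $y=1-e^{-\xi p}$, the function

$$\frac{y}{p(1-\bar vy)}=\frac{2\tanh(\xi p/2)}{p}\cdot\frac{1-y/2}{1-\bar vy}$$

decreases in $p$. So $y_iJ_i/p_i$ and $p_i/(e^{\xi p_i}-1)$ are ordered in the same way. Chebyshev's sum inequality with weights $p_i$ gives

$$\sum_ip_i\mathbb Ee^{-\xi Z_i}\ge\sum_ip_i\,\frac{p_i(1-e^{-\xi})}{e^{\xi p_i}-1}.$$

Now (II) follows from $\log Z=\int_0^\infty(e^{-\xi}-e^{-\xi Z})\,d\xi/\xi$ and Malmstén's formula [12, §12.31] in the form

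$$\int_0^\infty\Big(e^{-\xi}-\frac{p(1-e^{-\xi})}{e^{\xi p}-1}\Big)\frac{d\xi}\xi=\log\big(pG(1/p)\big).\qquad\square$$

We next study the curve $(X(k),Y(k))$. Put

$$\Lambda=\log(2\pi k),\quad A=\frac{k^2X'}{X},\quad D=X\Big(1-\frac{2A}k\Big),\quad \sigma=\frac DA,\quad S=\frac{1-Y}{X-1}.$$

By Binet's formula [12, §12.31], $\log X=1-(\Lambda/2+\omega(k))/k$, where $\omega$ is the Laplace transform of a function with values in $(0,1/12)$. Hence $0<\omega<1/(12k)$, $A=(\Lambda-1)/2+\omega-k\omega'$, and

$$\frac{\Lambda-1}2<A<\frac{\Lambda-1}2+\frac1{6k},\qquad \frac1{2k}-\frac1{6k^2}<A'<\frac1{2k}.\tag{8}$$

Thus $X$ increases from $1$ to $e$. On $[10,\infty)$, $A/k$ decreases, while $A$ and $D$ are positive and increasing. Since $Y=X^2/k$, we have $Y'=-\sigma X'$. Therefore

$$F_s'=\frac X{k^2}(A-sD),\qquad F_s-F_s(1)=(X-1)(1-sS).\tag{9}$$

**Lemma 2.**

I. *$\sigma>1/1.7$ on $[10,3000]$, and $\sigma$ decreases strictly to $0$ on $[3000,\infty)$.*

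II. *$S(2)<S(3)<\dots<S(4788)>S(4789)>\cdots$, with limit $1/(e-1)$.*

III. *$X+1.715\,Y>2.715$ for all integers $k\ge2$ and all real $k\ge10$.*

**Proof.** (I) The Binet bounds give $A(50)<2.38$, $A(1000)<3.88$ and $A(3000)<4.43$. They also give $D(10)>1.5$, $D(50)>2.32$ and $D(1000)>2.68$. By monotonicity, $A/D<1.7$ on $[10,50]$, $[50,1000]$ and $[1000,3000]$. For $k\ge3000$,

$$D'/D<4A/k^2<0.49/(kA)<A'/A .$$

So $\sigma$ decreases there. It tends to $0$ because $D<e$ and $A\to\infty$.

(II) To three decimals, $S(2),\dots,S(10)$ are

$$0,\ 0.140,\ 0.227,\ 0.286,\ 0.329,\ 0.362,\ 0.387,\ 0.407,\ 0.424 .$$

For $k\ge10$ put $\Theta=(X-1)(\sigma-S)$. Then

$$S'=\frac{X'}{(X-1)^2}\,\Theta,\qquad \Theta'=(X-1)\sigma' .$$

By (I), $F_{1.7}$ decreases on $[10,3000]$, so there it exceeds $X(3000)>2.7$. By (9), $S<1/1.7<\sigma$ on this interval, and hence $\Theta>0$. On $[3000,\infty)$, $\Theta$ decreases strictly.

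At $k=4788$ the Binet bounds give

$$2.71535626<X<2.71535628,\qquad 4.655872<A<4.655908 .$$

It follows that $10^{-6}<\Theta(4788)<9.2\cdot10^{-6}$. Hence $S$ increases on $[10,4788]$.

On $[4788,4789]$, (8) and $D'/D<4A/k^2$ give $\Theta'<-2.1\cdot10^{-5}$. The factor $X'/(X-1)^2$ varies by less than $1\%$ there. Integration gives $S(4789)<S(4788)$. Also $\Theta<0$ on $[4789,\infty)$, so $S$ decreases from then on. The limit follows from $X\to e$ and $Y\to0$.

(III) For $k\le4788$, use (9) and $S(k)\le S(4788)<0.5821<1/1.715$. For $k\ge4788$, use $X>2.715$. $\square$

For $1\le k\le n$, let $G_n(k)$ be the geometric mean of $n$ equally spaced points from $1$ to $k$:

$$G_n(k)=\prod_{r=0}^{n-1}\big(1+a_r(k-1)\big)^{1/n},\qquad a_r=\frac r{n-1}.$$

Note that $G_n(1)=1$ and $G_n(n)=G(n)$.

**Lemma 3.** *If $n\ge3$, $s>0$, $1<k\le10$ and $k<n$, then $k\rho(1/G_n(k))>c_n(s)$.*

**Proof.** Put $\tilde X=k/G_n(k)$, $\tilde Y=k/G_n(k)^2$ and $\tilde S=(1-\tilde Y)/(\tilde X-1)$. Since $\tilde X$ increases in $k$, the number $\theta=(\tilde X-1)/(X(n)-1)$ lies in $(0,1)$. It suffices to show $\tilde S<S(n)$, because then

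$$\tilde X+s\tilde Y=1+s+(\tilde X-1)(1-s\tilde S)>(1-\theta)F_s(1)+\theta F_s(n)\ge c_n(s).$$

Write $k=e^{2y}$ and $G_n(k)=e^{y+z}$. Pairing $a_r$ with $1-a_r$ gives

$$z=\frac1{2n}\sum_r\ell(a_r)>0,\qquad \ell(a)=\log\big(1+4a(1-a)\sinh^2y\big),\qquad \tilde S=\frac{2\sinh z}{e^y-e^z}.$$

Differentiation shows that $d\tilde S/dy>0$ exactly when $z'(\cosh z-e^{-y})>\sinh z$.

We have $0\le\ell\le2\log\cosh y$ and $\partial_y\ell=2(1-e^{-\ell})\coth y$. Concavity of $1-e^{-\ell}$ therefore gives $z'\ge z\tanh y/\log\cosh y$. Also $z(\cosh z-e^{-y})/\sinh z\ge1-e^{-y}$. So $\tilde S$ increases wherever

$$(1-e^{-y})\tanh y-\log\cosh y>0 .$$

This expression vanishes at $0$. Its derivative $(1-e^{-y})(\operatorname{sech}^2y-\tanh y)$ changes sign once, from positive to negative. At $k=10$ its value exceeds $0.559-0.554>0$. Thus $\tilde S$ increases strictly on $1<k\le10$. Since $\tilde S=S(n)$ at $k=n$, this settles $n\le10$.

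For $n\ge11$ it remains to consider $k=10$. The function $\ell$ is concave and vanishes at $0$ and $1$, so the trapezoid rule gives

$$z\le\Big(1-\frac1n\Big)\frac12\int_0^1\ell(a)\,da=\Big(1-\frac1n\Big)\Big(\frac{11}{18}\log10-1\Big).$$

For $n=11$ we use the value $z=0.3641\ldots$ instead. Since $\tilde S$ increases with $z$, Table 2 completes the proof. Its last row uses Lemma 2(II). $\square$

**Table 2.** Bounds at $k=10$.

| $n$ | 11 | 12 | 13–14 | 15–20 | $\ge21$ |
|---|---|---|---|---|---|
| $z<$ | 0.365 | 0.3733 | 0.3781 | 0.3868 | 0.4072 |
| $\tilde S<$ | 0.434 | 0.447 | 0.455 | 0.470 | 0.505 |
| $S(n)>$ | 0.438 | 0.449 | 0.460 | 0.476 | 0.508 |

The next lemma is the main step.

**Lemma 4.** *Let $n\ge3$, $s>0$ and $c=c_n(s)$. If $p$ is a probability vector, $w\ge0$ and $\sum_i\rho(w_i)\le c$, then $\Phi(p,w)\le0$. Equality forces $w$ to have $k$ entries equal to $1/G(k)$ and all others zero, for an optimal size $k$.*

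**Proof.** We assume $s\ge s_0:=1.715$ until Step 5. The function $\Phi$ is upper semicontinuous on a compact set, so it has a maximizer $(p,w)$. A row of an optimal block, with $p$ uniform on its support, has $\Phi=0$. Hence $\Phi(p,w)\ge0$.

*Step 1: first-order conditions.* Optimality in $w$ shows that $w$ and $p$ have the same support, that $\sum_i\rho(w_i)=c$, and that

$$p_i=\mu\,w_i(1+2sw_i)\tag{10}$$

for some $\mu>0$. Let $p_1$ be the largest coordinate, so that $w_1$ is also largest. Since $t\rho'(t)/\rho(t)$ increases for $t>0$, the ratio $\rho(w_i)/p_i$ is smallest at $i=1$. Its $p$-average is $c$, so $\rho(w_1)\le cp_1$.

By (7), $\partial\Phi/\partial p_i=\mathbb E\log Z_i+\log(w_i/p_i)$ on the support. These derivatives are all equal at the maximizer, and their $p$-average is $\Phi$. So each of them equals $\Phi$.

The number of indices after $1$ is uniform on $\{0,\dots,n-1\}$. Given that it equals $r$, the mean of $Z_1$ is $p_1+a_r(1-p_1)$. Jensen's inequality now gives

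$$\Phi(p,w)\le\log\big(G_n(1/p_1)\,w_1\big),\qquad \rho(w_1)\le cp_1 .\tag{11}$$

Suppose that $p$ is uniform on a support of size $d$. Then $w$ is constant there and $d\rho(w_1)=c\le F_s(d)$. So $\Phi=\log(G(d)w_1)\le0$, with equality only as claimed.

Assume from now on that $p$ is not uniform on its support. Then $1<1/p_1<n$. Since $\Phi\ge0$, (11) and Lemma 3 force $1/p_1>10$. Steps 2–4 derive a contradiction from this.

*Step 2: a tangent line.* By (9) and Lemma 2(I), $F_s$ decreases on $[10,k_s]$ and increases afterwards, for some real $k_s>3000$. Put

$$K=\min\{n,k_s\},\qquad \nu=X(K)+2sY(K),\qquad \beta=2s\nu .$$

Lemma 2(III) gives $\nu>2.715$ and $\beta>9.3$. Define

$$U(k)=\min_{t>0}\big[k\rho(t)-\nu\log(G(k)t)\big].$$

By Lemma 1(II),

$$\sum_ip_iU(1/p_i)\le c-\nu\Phi(p,w)\le c .\tag{12}$$

The minimizer in $U(k)$ solves $t(1+2st)=\nu/k$. At $k=K$ it is $1/G(K)$, so $U(K)=F_s(K)$ and $U'(K)=F_s'(K)\le0$. With $u=1+2st=\frac12\big(1+\sqrt{1+4\beta/k}\big)$, differentiation gives

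$$U'=\frac\nu{k^2}\Big(A-\frac\beta{2u^2}\Big),\qquad U''=\frac\nu{k^3}(H-2A+kA'),$$

where

$$H=\frac\beta{u(2u-1)}=\frac k2\Big(1-\frac1{\sqrt{1+4\beta/k}}\Big)\ge\frac{\beta}{1+3\beta/k}.$$

We claim that $U''(k)>0$ whenever $k\ge10$ and $U'(k)\le0$. By (8), it suffices to show that $H>L:=\Lambda-\frac32+\frac1{2k}$. Note that $H$ increases with $\beta$ and is concave in $k$.

- On $[10,30]$ we have $L<2.691+(k-10)/10$, while $H(10)>2.698$ and $H(30)>4.97$.
- On $[30,3000]$ we have $H>9k/(k+27)$. The function $9k/(k+27)-\log k$ first increases and then decreases there, and exceeds $0.9$ at both ends. On the other hand, $L-\log k<0.36$.
- For $k\ge3000$, the condition $U'\le0$ gives $\beta\ge2A>\Lambda-1$. Hence $H>\Lambda-1-3\Lambda^2/k>\Lambda-1.1>L$.

This proves the claim. Consequently $\{k\ge10:U'(k)\le0\}$ is an interval starting at $10$. On it $U$ is strictly convex, and beyond it $U$ increases. Therefore

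$$U(k)>U(K)+U'(K)(k-K)\qquad(k\ge10,\ k\ne K).$$

Suppose that $K=n$, and let $d\le n$ be the size of the support of $p$. Then

$$\sum_ip_iU(1/p_i)>U(n)+U'(n)(d-n)\ge F_s(n)\ge c,$$

contrary to (12). Hence $3000<K=k_s<n$ and $U'(K)=0$.

*Step 3: all coordinates are small.* The function $A-sD$ vanishes at $K$, and its derivative to the right of $K$ is less than $1/(2K)$. By (9),

$$c\le F_s(\lceil K\rceil)<F_s(K)+K^{-3}<\nu .$$

Since $K$ minimizes $U$ on $[10,\infty)$, (12) yields

$$p_1\big(U(1/p_1)-U(K)\big)<K^{-3}.\tag{13}$$

The equation $U'(K)=0$ gives $\beta=2A(K)(1-2A(K)/K)^{-2}$. By (8), $2A(K)<\beta<\Lambda(K)$, and so $\beta^2/K<0.033$. For $K/2\le k\le2K/3$ we obtain

$$\frac\beta{2u^2}\ge\frac\beta2-\frac{\beta^2}k>A(K)-0.07,\qquad A(k)<A(K)-0.2 .$$

Thus $-U'>0.13\nu/k^2$ on this interval, and $U(K/2)-U(K)>0.17/K$. If $p_1\ge2/K$, the left side of (13) would exceed $0.34/K^2$. Hence $p_1<2/K$.

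*Step 4: a second-order perturbation.* Write two unequal positive coordinates of $p$ as $\bar p\pm\sqrt\tau$. We vary $\tau$, keep $\bar p$ and the other coordinates of $p$ fixed, and re-optimize $w$. For smooth $h$, the first two $\tau$-derivatives of $h(\bar p+\sqrt\tau)+h(\bar p-\sqrt\tau)$ are

$$\frac12\int_{-1}^1h''(\bar p+\xi\sqrt\tau)\,d\xi,\qquad \frac18\int_{-1}^1(1-\xi^2)h''''(\bar p+\xi\sqrt\tau)\,d\xi .\tag{14}$$

These are averages of $h''$ and of $h''''/6$, respectively.

By (7), $T$ has this form up to a constant, with

$$h(q)=\int_0^1(1-v)\,\mathbb E\big[(q+Q_v)\log(q+Q_v)\big]dv .$$

Here $Q_v$ is the sum of the other coordinates, each retained independently with probability $v$. Since $\mathbb EQ_v\le v$, Jensen's inequality and (14) give

$$T_{\tau\tau}\ge\frac16\int_0^1\frac{2(1-v)}{(p_1+v)^3}\,dv=\frac1{6p_1^2(1+p_1)}>\frac{K^2}{25}.\tag{15}$$

By Lagrange duality, the maximum of $\Phi$ over $w$ is $T+\min_{\mu>0}\Psi(\tau,\mu)$, where

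$$\Psi=\mu c+\sum_i\psi(p_i,\mu),\qquad \psi(q,\mu)=\max_{t>0}\big[q\log(t/q)-\mu\rho(t)\big].$$

At our maximizer, the minimizing $\mu$ is the one in (10), so $1/\mu\le2c<2\nu$. Hence $b:=2s/\mu<2\beta<2\Lambda(K)$.

Now put $u=\frac12(1+\sqrt{1+4bq})$ and $r=1/(2u-1)\in(0,1]$. Differentiating $\psi_q=-\log(\mu u)-1$ and $\psi_\mu=-\rho(t)$ gives

$$\psi_{qqqq}=-b^3\,\frac{32u^2-14u+2}{u^3(2u-1)^5}\ge-32b^3,\qquad \psi_{qq\mu}=\frac{br^3}\mu,\qquad \psi_{\mu\mu}=\frac{q(1+r)}{2\mu^2}.$$

With (14), these yield $\Psi_{\tau\tau}\ge-16b^3/3$, $|\Psi_{\tau\mu}|\le b/\mu$ and $\Psi_{\mu\mu}\ge1/(2\mu^2)$. The second $\tau$-derivative of the optimized value is therefore

$$T_{\tau\tau}+\Psi_{\tau\tau}-\frac{\Psi_{\tau\mu}^2}{\Psi_{\mu\mu}}>\frac{K^2}{25}-43\Lambda(K)^3-8\Lambda(K)^2 .$$

The right side is positive at $K=3000$. It stays positive for larger $K$, because $K^2/\Lambda(K)^3$ increases. This is impossible at a maximum with $0<\tau<\bar p^{\,2}$. The lemma is proved for $s\ge s_0$.

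*Step 5: the case $s<s_0$.* By Lemma 2(III) and (9), the only optimal size for $s\le s_0$ is $1$, so $c=1+s$. Suppose that $\Phi(p,w)\ge0$. Since $T\le0$, Jensen's inequality gives $\Phi\le\log\|w\|_1$, and so $\|w\|_1\ge1$.

Unless $w$ is a coordinate unit vector, the case $s_0$ gives $\|w\|_1+s_0\|w\|_2^2>1+s_0$. A convex combination of the two inequalities then gives $\sum_i\rho(w_i)>1+s$, which is excluded. So $w$ is a coordinate unit vector and $\Phi=0$. $\square$

**Remark 1.** The derivation of (11) also applies to $\rho(t)=t^q$ and $c=1$. It gives $\Phi\le\log G_n(k)-\frac1q\log k$ with $k=1/p_1\in[1,n]$. The right side is convex in $\log k$, so it is largest at $k=1$ or $k=n$. Together with Lemma 1(I), this recovers the Bristiel–Caputo inequality (2).

**Proof of Theorem 1.** We have $|\operatorname{per}W|\le\operatorname{per}(|w_{ji}|)$, so (I) follows from Lemma 1(I) and Lemma 4.

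If equality holds, Lemma 4 shows that row $j$ of $(|w_{ji}|)$ is $1/G(k_j)$ times a zero-one vector with $k_j$ ones, where $k_j$ is optimal. The resulting zero-one matrix has permanent $\prod_j(k_j!)^{1/k_j}$. This is equality in Brégman's bound. For matrices without zero rows, that equality holds only for direct sums of square all-ones blocks, up to permutations [4, 13]. The converse is immediate. $\square$

**Proof of Theorem 2.** By Lemma 2(II), $n_0$ is the unique maximizer of $S$ on $\{2,\dots,n\}$, and $s_n=1/S(n_0)$. So (I) follows from (9).

If $s>s_n$, then $F_s(n_0)<F_s(1)$. For $1<k<n_0$ we also have

$$(X(k)-1)(1-sS(k))>(X(k)-1)(1-sS(n_0))>(X(n_0)-1)(1-sS(n_0)).$$

This proves (II).

By (I), (II) and continuity, $n_0$ is the only optimal size for $s$ slightly above $s_n$. For $4789\le k\le n$, take $s=1/\sigma(k)$. Since $\Theta(k)<0$, we have $\sigma(k)<S(k)<S(4788)$, so $s>s_n$. By (9) and Lemma 2(I), $k$ is the unique minimizer of $F_s$ on $[10,\infty)$. By (II) it is the only optimal size, and this persists for nearby $s$. $\square$

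For the last two proofs, write $w=tv$, $W=tV$ and $c=c_n(s)$. By (3) and Assumption 1,

$$\frac{2^{n-1}-\check E(tv)}{\kappa t^n}=\operatorname{per}V+O(t^n\|v\|^{2n})\tag{16}$$

on bounded sets. The remainder has gradient $O(t^n\|v\|^{2n-1})$.

**Proof of Theorem 3.** The constraints become $\sum_{i=0}^n\rho(v_{ji})\le c$. So (I) follows from (16) and Theorem 1.

Consider an equality case of Theorem 1 with $\operatorname{per}V=1$. Its rows use the whole budget, so its thresholds vanish. At this point, the derivative of $\operatorname{per}V$ with respect to a threshold or an entry outside the blocks is $0$. The derivative under scaling of one row is $1$.

Suppose that a nearby feasible point has a threshold or an off-block entry of modulus $\varepsilon>0$. Delete that entry and multiply the rest of its row by $1+\varepsilon/(3c)$. The new point is feasible, since $(c-\varepsilon)(1+\varepsilon/(3c))^2\le c$. The value of (16) increases by $\varepsilon(1/(3c)-o(1))$, where $o(1)$ tends to zero with $t$ and the distance to the equality case. Hence, for small $t$, any minimizer close enough to an equality case has exactly the same support.

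For $n\le4788$, equality cases exist, and by compactness the minimizers approach them as $t\to0$. Theorems 1 and 2 now give (II).

For $n>4788$, let $s\to s_n$ and $t\to0$. The minimizers approach the equality cases for $s_n$, so their supports consist of blocks of orders $1$ and $4788$. Fix $s>s_n$ close enough to $s_n$ for this to hold for small $t$, and for $4788$ to be the only optimal size. By Theorem 1, the largest permanent of a feasible block of order $4788$ is $1$. A block of order $1$ contributes at most $\rho^{-1}(c)<1$. By (16), for small $t$ a minimizer has as many large blocks as possible. This proves (III). $\square$

**Proof of Theorem 4.** (I) Put $\zeta=N(w)/(\kappa t^n)$. By (5) and the gradient estimate in (16), for each $j$,

$$c\,\zeta=\sum_i\big(v_{ji}f'(tv_{ji})+sv_{ji}^2\big),\qquad \zeta=\operatorname{per}V+O(t^n\|v\|^{2n}).$$

Moreover, $af'(ta)\ge\max\{0,|a|-\gamma/t\}$ for all real $a$.

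Take any sequence of nonzero stationary points with $t\to0$ and $\zeta\le1$. Then $s\|v_j\|_2^2\le c\zeta$. So $v$ is bounded, and $\zeta\le C\zeta^{n/2}$ for a constant $C$. Since $n\ge3$ and $\zeta>0$, $\zeta$ stays away from $0$.

Every limit point therefore satisfies $0<\zeta=\operatorname{per}V\le1$ and $\sum_i\rho(v_{ji})\le c\zeta$. Theorem 1 applies to $V/\sqrt\zeta$ and gives $\zeta\le\zeta^{n/2}$. Hence $\zeta=1$, which proves (I).

(II) Let an optimal size $k$ divide $n$. Consider the line $V=a(B_k\oplus\dots\oplus B_k)$ with zero thresholds. The function $E$ is invariant under the row and column permutations that preserve this pattern. Since $g$ is odd, $E$ is also invariant under changing the signs of all units and all input columns of one block. The common fixed space of these orthogonal maps is the line, so $\nabla E$ is tangent to the line at each of its points.

For $a\in[1/2,2]$ and small $t$, all nonzero weights exceed $\gamma$, and

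$$\frac{dE}{da}=n\kappa t^n\Big(\frac{X(k)+sY(k)a}{c}-a^{n-1}+O(t^n)\Big).$$

The leading expression changes sign at $a=1$. Thus $E$ has a stationary point with $a=1+o(1)$. Its size is $\kappa t^n(X(k)a+sY(k)a^2)/c=(1+o(1))\kappa t^n$. $\square$

## 6. Conclusions

We have proved an elastic net inequality for the permanent and identified its equality cases. On the parity problem with small weights, it bounds how small a nonzero limit of BGSENR can be, with the best constant for $n\le4788$. It also shows that, under a budget on each unit, the parameter ratio does not act as a gradual control of sparsity for these $n$. The optimal network jumps from $n$ weights to $n^2$, and intermediate block patterns first appear at $n=4789$.

Two limitations remain. When $n>4788$ is not a sum of optimal sizes, Theorem 1 holds with strict inequality, and we have not determined the exact maximum in general. Theorems 3 and 4 concern small weights. They do not describe networks that fit the targets closely, and we do not claim that the stationary points in Theorem 4(II) attract random initial values.
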